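# DPOAD Revisited: A Short Proof of Random Differential Privacy through Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPOAD framework of Mohammady et al. outsources anomaly detection by adding Laplace noise whose scale is sampled from a privately learnt distribution. Its main theorem prescribes a sample size $m$ and an index $k$ that ensure $(\epsilon,\gamma)$-random differential privacy. The original argument combines the Dvoretzky–Kiefer–Wolfowitz inequality, a private learning theorem and an approximate balancing of two tail bounds. We replace all three by one elementary lemma on ranks. The proof covers both phases of the framework, keeps the original $m$ and $k$, and gives a slightly smaller failure probability. The original statement leaves a constant and the parameter range unspecified. We make them explicit and show that our conditions cannot simply be dropped. We also correct its closing claim on optimal tuning, which is false as printed.

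**Index Terms:** random differential privacy, sensitivity sampling, exchangeability, anomaly detection.

## I. Introduction

Noise that hides every possible record also hides the anomalies that an analyst is hired to find. DPOAD [1] therefore calibrates its noise to a typical change of the data. It draws $m$ candidate sensitivities and uses the $k$th smallest, in two phases.

- In the *learning phase*, the candidates come from a known distribution, as in the Pain-Free algorithm of Rubinstein and Aldà [2].
- In the *prediction phase*, they come from a distribution on $N$ values that has been learnt privately from $n$ samples.

The main result of [1], Theorem IV.2, asserts random differential privacy in both phases. Its proof imports the learning phase from [2]. For the prediction phase, it tries to show that the empirical distribution function of the candidates is uniformly close to the true one. This route faces an obstacle. The error allowed by the prescribed $m$ is of order $N/(n\epsilon)$, while estimating a distribution function costs order $n^{-1/2}$.

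**Main Idea.** Privacy depends only on the *rank* of the true sensitivity among the candidates. We pool the two values that distinguish the neighbouring databases with the $n$ learning samples. By symmetry, they form a uniformly random pair from the pool, which controls their rank with no estimation error. We pay only for removing two points from the pool and for the learner's noise. These costs are $O(1/n)$ and $O(N/(n\epsilon))$, which the prescribed parameters can absorb.

**Contributions.**

- We give one self-contained proof for both phases (Section IV-A). It uses no concentration inequality, learning theorem or optimization, and it improves $\gamma$ to $\gamma-\rho$, where $\rho$ is the sampler's tuning parameter.
- We determine the $\rho$ that minimizes $k$. It differs from the one printed in [1] (Section IV-B).
- We show that the theorem fails if it is read for unrestricted parameters or for an arbitrary learner with the cited sample complexity (Section IV-C).

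Sections II and III fix the notation and the model. Section IV contains the proofs, Section V discusses earlier work, and Section VI concludes.

## II. Background

### A. Notions and Notations

We write $[N]=\{1,\dots,N\}$ and $d_{TV}(P,P')=\frac12\|P-P'\|_1$. The law of two independent draws from $P$ is $P^2$. Changing one coordinate at a time gives $d_{TV}(P^2,P'^2)\le 2d_{TV}(P,P')$. We use two textbook facts.

**Ranks.** Call a random variable $R$ *super-uniform* if $\mathbb P(R\le u)\le u$ for all $u\ge0$. If a real random variable $G$ has law $\mu$, then $\mu[G,\infty)$ is super-uniform. Indeed, the set $\{w:\mu[w,\infty)\le u\}$ is empty or an increasing union of half-lines of mass at most $u$.

**Order Statistics.** The $k$th smallest of $m$ independent draws with distribution function $F$ can be generated as $F^{-1}(U)$. Here $F^{-1}(u)=\min\{x:F(x)\ge u\}$, and $U$ is the $k$th smallest of $m$ independent uniform variables on $(0,1)$. We have $\mathbb EU=k/(m+1)$.

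### B. Random Differential Privacy

**Definition II.1** ([2], [3]). A mechanism $\mathcal M$ is *$(\epsilon,\gamma)$-randomly differentially private* (RDP) if, with probability at least $1-\gamma$,
$$
\mathbb P(\mathcal M(d)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(d')\in S)\quad\text{for all measurable }S. \tag{1}
$$
Here $d$ has i.i.d. entries, and $d'$ is obtained by redrawing one of them.

As in the proofs of [1] and [2], the outer probability is over the pair $d,d'$ and the calibration of the mechanism. The probabilities in (1) are over the noise of the current release.

### C. Laplace Mechanism

Given a query $q$ and a number $\hat\Delta\ge0$, the mechanism adds independent Laplace noise of scale $\hat\Delta/\epsilon$ to each coordinate of $q(d)$. If $\|q(d)-q(d')\|_1\le\hat\Delta$, then (1) holds. For $\hat\Delta>0$, the triangle inequality bounds the ratio of the output densities by $e^\epsilon$. For $\hat\Delta=0$, the outputs coincide. Post-processing preserves (1).

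So, whenever $G\ge\|q(d)-q(d')\|_1$, privacy fails with probability at most $\mathbb P(G>\hat\Delta)$.

## III. The DPOAD Framework

We formalize the model used in the proof of [1, Theorem IV.2]. In that proof the data are i.i.d., the sensitivity has a fixed unknown law, and the distribution is learnt by the Laplace learner of Diakonikolas, Hardt and Schmidt [4]. Section IV-C treats other learners.

### A. The Building Blocks

**Distribution Learning.** Let $X_1,\dots,X_n$ be independent counts from an unknown distribution $P$ on $[N]$, and let $P_n$ be their empirical distribution. Let $Z\in\mathbb R^N$ be independent of the data, with i.i.d. Laplace coordinates of scale at most $2/\epsilon$. The learner outputs a probability vector $\hat P$ nearest in $\ell_1$ to $P_n+Z/n$. For example, it may clip the negative entries and rescale.

Since $P_n$ is itself a probability vector, $\hat P$ is within $\ell_1$ distance $\|Z\|_1/n$ of $P_n+Z/n$. Hence
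$$
d_{TV}(\hat P,P_n)\le \|Z\|_1/n,\qquad \mathbb E\|Z\|_1\le 2N/\epsilon. \tag{2}
$$

**Sensitivity.** A fixed function $g:[N]^2\to[0,\infty)$ bounds the $\ell_1$ change in the query when a count $x$ is replaced by $y$. If counts are mapped to anomaly scores by a function $\sigma$, one can take $g(x,y)=|\sigma(x)-\sigma(y)|$. The query may depend on $\hat P$ as long as $g$ bounds its change. For instance, $g(x,y)=|x-y|$ serves for all scores in $[0,1]$, including the score $\hat P(x)$ of [1, Algorithm 1]. We assume nothing else about $g$.

### B. The Framework

In each phase, $\hat\Delta$ is the $k$th smallest of $m$ candidates. The owner applies the Laplace mechanism to a fresh excerpt $d$. Count reconstruction and anomaly detection are post-processing.

- **Learning.** Let $G=\|q(d)-q(d')\|_1$, for any query $q$. The candidates are independent copies of $G$. As in the theorem that [1] imports from [2], RDP refers here to the known distribution used by the sampler.
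- **Prediction.** Let $X_{n+1},X_{n+2}\sim P$ be the two fresh values of the redrawn entry, and let $G=g(X_{n+1},X_{n+2})$. The candidates are the values of $g$ at $m$ independent pairs drawn from $\hat P^2$.

## IV. Analysis

### A. Privacy Analysis

**Theorem IV.1** (the privacy guarantee of [1, Theorem IV.2]). *Let $\epsilon>0$, $\gamma\in(0,1)$, $0<\rho<\min\{\gamma,1/2\}$ and $T=2+\frac{n\epsilon}{2Nc}$. Set*
$$
\begin{aligned}
L&=\log(1/\rho), & m&=\left\lceil \frac{L}{2(\gamma-\rho)^2}\right\rceil &&\text{(learning)},\\
L&=-\log\bigl(1-\sqrt{1-\rho}\bigr), & m&=\left\lceil \frac{2L}{(T-\sqrt{T^2-4})^2}\right\rceil &&\text{(prediction)},
\end{aligned}
$$
*and in both phases set*
$$
k=\left\lceil m\Bigl(1-\gamma+\rho+\sqrt{L/(2m)}\Bigr)\right\rceil .
$$
*Assume $k\le m$, so that the sampler is defined. In the prediction phase, assume also*
$$
c\ge36,\qquad \epsilon\le N,\qquad n\epsilon\ge 2cN. \tag{3}
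$$
*Then each release is $(\epsilon,\gamma-\rho)$-RDP, and in particular $(\epsilon,\gamma)$-RDP.*

The formulas for $m$, $k$ and $T$ are those of [1], and the range of $\rho$ is that of [1, Theorem II.2]. In [1], $c$ is the unspecified constant of an $O(\cdot)$ sample bound. Such a constant may be enlarged freely, and (3) names a sufficient value. The other two conditions in (3) are not printed in [1]. The last one is automatic when $\gamma\le1/3$, and none of the three can be omitted (Section IV-C).

Both phases follow from one lemma.

**Lemma IV.2.** *Let $G$ be a real random variable and $Q$ a random distribution on $\mathbb R$. Suppose that*
$$
R\le Q[G,\infty)+\eta,
$$
*where $R$ is super-uniform and $\eta\ge0$ is independent of $R$. Given $(G,Q,R,\eta)$, let $\hat\Delta$ be the $k$th smallest of $m$ independent draws from $Q$. Then*
$$
\mathbb P(G>\hat\Delta)\le 1-\frac{k}{m+1}+\mathbb E\eta .
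$$

*Proof.* Write $\hat\Delta=F^{-1}(U)$, where $F$ is the distribution function of $Q$ and $U$ is independent of $(G,Q,R,\eta)$. If $G>\hat\Delta$, then $Q[G,\infty)\le1-F(\hat\Delta)\le1-U$, so $R\le1-U+\eta$. Since $R$ is super-uniform and independent of $(U,\eta)$, this has probability at most $\mathbb E(1-U+\eta)$. ∎

*Proof of Theorem IV.1.* Put $s=\sqrt{L/(2m)}$. From $k\le m$ and $m+1\ge2\sqrt m$ we get
$$
1-\frac{k}{m+1}\le 1-\frac km+\frac1{2\sqrt m}\le\gamma-\rho-s\Bigl(1-\frac1{\sqrt{2L}}\Bigr). \tag{4}
$$

*Learning.* Apply the lemma with $Q$ the law of $G$, $R=Q[G,\infty)$ and $\eta=0$. Since $L>\log2>1/2$, the right side of (4) is at most $\gamma-\rho$.

*Prediction.* Let $R$ be the fraction of ordered pairs of distinct indices $i,j\in[n+2]$ with $g(X_i,X_j)\ge G$. Given the multiset $\{X_1,\dots,X_{n+2}\}$, the pair $(X_{n+1},X_{n+2})$ is a uniform draw from it without replacement. So $R$ is super-uniform, by the fact on ranks.

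Only $4n+2$ of the $(n+1)(n+2)$ pairs use an index above $n$, a fraction less than $4/n$. Together with (2), this gives
$$
R\le P_n^2\{g\ge G\}+\frac4n\le \hat P^2\{g\ge G\}+\eta,\qquad \eta=\frac{4+2\|Z\|_1}{n}.
$$
Here $R$ depends only on the data and $\eta$ only on the noise, so they are independent. Apply the lemma with $Q$ the law of $g$ under $\hat P^2$. Since $L>\log(2+\sqrt2)>9/8$, inequality (4) gives
$$
\mathbb P(G>\hat\Delta)\le\gamma-\rho-\frac s3+\frac4n+\frac{4N}{n\epsilon}. \tag{5}
$$

It remains to insert the value of $m$. The number $\theta=\frac12(T-\sqrt{T^2-4})$ satisfies $\theta+\theta^{-1}=T$, and $m<L/(2\theta^2)+1$. Hence
$$
s^{-2}=2m/L<\theta^{-2}+2<T^2. \tag{6}
$$
By (3), we have $T\le 3n\epsilon/(2cN)$, and so
$$
\frac s3>\frac1{3T}\ge\frac{2cN}{9n\epsilon}\ge\frac{8N}{n\epsilon}\ge\frac4n+\frac{4N}{n\epsilon}.
$$
The right side of (5) is therefore at most $\gamma-\rho$. ∎

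### B. On the Choice of $\rho$

Theorem IV.2 of [1] ends by claiming that, for fixed $m$, the index $k$ is minimized at
$$
\rho=\exp\Bigl(W_{-1}\bigl(-\tfrac{\gamma}{2\sqrt e}\bigr)+\tfrac12\Bigr)\ \ \text{(learning)},\qquad
\rho\approx\frac{1.426}{(m+0.8389)^{0.4589}}\ \ \text{(prediction)},
$$
where $W_{-1}$ is the lower branch of the Lambert function. Theorem IV.1 covers these choices whenever they are admissible, but they do not minimize $k$. For $m=100$ and $\gamma=0.3$ they equal $0.040\ldots$ and $0.171\ldots$, which give $k=87$ and $k=99$. The choice $\rho=0.016$ gives $k=86$ and $k=88$.

To state the correct version, write $\rho(L)=e^{-L}$ in the learning phase and $\rho(L)=2e^{-L}-e^{-2L}$ in the prediction phase.

**Proposition IV.3.** *For fixed $m$, the formula for $k$ is minimized over $0<\rho<1/2$ at the unique $L$ in that range satisfying $8mL\,\rho'(L)^2=1$.*

*Proof.* It suffices to minimize $\rho(L)+\sqrt{L/(2m)}$. Its derivative has the sign of $1-\psi(L)$, where $\psi(L)=8mL\,\rho'(L)^2$.

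In the learning phase, $(\log\psi)'=1/L-2<0$. In the prediction phase, $(\log\psi)'=1/L-2+2/(e^L-1)<0$, because $e^L>3$. At $\rho=1/2$, the values of $\psi$ are $2m\log2$ and $8m(\sqrt2-1)^2\log(2+\sqrt2)$, and both exceed $1$. Since $\psi\to0$ as $L\to\infty$, the derivative changes sign exactly once, from negative to positive. ∎

In the learning phase this gives $\rho=\exp\bigl(\frac12W_{-1}(-\frac1{4m})\bigr)$, in agreement with [2, Table 1]. The learning-phase value printed in [1] is the entry of that table that minimizes $m$.

### C. Discussion

Nothing in this subsection is needed for Theorem IV.1.

**Outside the Range (3).** Inequalities (5) and (6) hold for all $c,\epsilon>0$ and all $n$. By (5), the prediction phase is $(\epsilon,\gamma)$-RDP for *any* $c$ and $\epsilon$ once $n\ge4(1+N/\epsilon)/\rho$. Also, $k\le m$ forces $s<\gamma$, so (6) gives $T>1/\gamma$. For $\gamma\le1/3$ this implies $T>3$, and hence $n\epsilon\ge2cN$.

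**No Condition in (3) Can Be Omitted.** In the following examples, $g(x,y)=|\sigma(x)-\sigma(y)|$, the noisy scores are released, and the learner uses scale $2/\epsilon$, clips and rescales. Then (1) fails whenever $\hat\Delta=0<G$. Each example violates just one condition.

1. *Large $\epsilon$.* Fix $c\ge36$. Take $n=1$, $N=2$, $P$ uniform, $\sigma(x)=x$, $\gamma=0.3$ and $\rho=0.1$. As $\epsilon\to\infty$, $\hat P$ approaches a point mass and $k/m\to0.8$. Here $\mathbb P(G>0)=1/2$.
2. *Small $n$.* Fix $c\ge36$. Take $n=\epsilon=1$, $P$ uniform on $[100]$, $\sigma(x)=\min\{x,101\}$, $\gamma=0.9$ and $L=4$. As $N\to\infty$, $\hat P([100])\to0$ in probability, and eventually $m=k=3$. Here $\mathbb P(G>0)=0.99$.
3. *Small $c$.* In the previous example, take instead $c=N^{-2}$, $\gamma=0.3$ and $\rho=0.1$. Then $k/m\to0.8$.

In each case the expected fraction of nonzero candidates tends to $0$. By Markov's inequality, $\mathbb P(\hat\Delta=0)\to1$. The failure probability thus tends to $\mathbb P(G>0)$, which exceeds $\gamma$.

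**Other Learners.** The system description in [1] also allows learning from individually perturbed counts and reweighting by anomaly scores. More generally, let $\hat P$ and $g$ depend arbitrarily on the past. Condition on the past, and let $\mu$ be the conditional law of $G$. Lemma IV.2 applies with $R=\mu[G,\infty)$ and the constant $\eta=2d_{TV}(\hat P,P)$. Averaging over the past gives
$$
\mathbb P(G>\hat\Delta)\le\gamma-\rho-s/3+2\,\mathbb E\,d_{TV}(\hat P,P).
$$
So every learner with expected error at most $\rho/2$ yields $(\epsilon,\gamma)$-RDP.

**The Sample Bound Alone Does Not Suffice.** The argument in [1] uses the learner only through its sample bound
$$
n=O\bigl((N+\log(1/\beta))/\alpha^2+N\log(1/\beta)/(\epsilon\alpha)\bigr)
$$
for error $\alpha$ with probability $1-\beta$. This bound does not imply the theorem, even under (3). To see this, mix $\hat P$ with the point mass at $1$, giving the latter weight $\delta=\min\{1,\sqrt{N/n}\}$. The new learner is equally private and satisfies the same bound with a larger constant.

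Fix any $c$ and let $N\to\infty$, with $n=N^2$, $\epsilon=1$, $\gamma=8/25$, $\rho=\delta^2=1/N$ and $\sigma(x)=x$. Let $P(2)=1/5+\delta/10=1-P(1)$. Then
$$
\mathbb P(G>0)=2P(1)P(2)=\gamma+\Theta(\delta).
$$
Mixing $P$ itself in the same way would leave mass $1/5-\Theta(\delta)$ at $2$, so two draws would differ with probability $v=\gamma-\Theta(\delta)$.

By (2), and since $P$ has two atoms, $d_{TV}(\hat P,P)$ has root mean square $O(1/N)$. Also $m=\Omega(N^2)$. Hence the fraction $V$ of nonzero candidates satisfies $\mathbb E(V-v)^2=O(\delta^4)$. The event $\hat\Delta>0$ requires $V>1-k/m=\gamma-O(\delta^2)$, so it has probability $O(\delta^2)$ by Chebyshev's inequality. Privacy therefore fails with probability at least $\gamma+\Theta(\delta)-O(\delta^2)$, which exceeds $\gamma$ for large $N$.

## V. Related Work

Hall, Rinaldo and Wasserman [3] introduced RDP. They analyzed sparse histograms by a symmetry argument, and sensitivity quantiles by the Dvoretzky–Kiefer–Wolfowitz inequality. Rubinstein and Aldà [2] used that inequality for their general sampler. Mohammady et al. [1] combined this analysis with the learning theorem of [4]. We know of no other proof for the prediction phase.

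The rank argument itself is classical. It underlies tolerance limits [5] and conformal prediction [6], and our learning phase is a direct instance of it. The closest work to our prediction phase is that of Angelopoulos, Bates, Zrnic and Jordan [7]. They show that a quantile privatized by the exponential mechanism needs a correction of order only $1/(n\epsilon)$, up to logarithms. Their proof also compares with the empirical distribution and uses the mean of a uniform order statistic. In our setting, the threshold is resampled from a noisy histogram and the statistic depends on a pair of points.

Lemma IV.2 is a one-sided relative of Theorem 1 of Paul and Kuchibhotla [8], which bounds coverage by the distance of a conditional rank from uniformity. Ranking one pair among all pairs appears in conformal prediction for dyadic data [9]. Our bound for other learners is a distribution-shift estimate of the kind found in [8] and [10]. Such an estimate pays the full learning error, so it does not give Theorem IV.1. What we add is the observation that a single pooled rank, independent of the learner's noise, yields DPOAD's exact parameters.

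## VI. Conclusion

The privacy guarantee of DPOAD follows from the symmetry between past and present samples and from the mean of a uniform order statistic. The original $m$ and $k$ are valid throughout the range (3), with failure probability at most $\gamma-\rho$. The proof never needs the learnt distribution to be close to the true one.
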